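\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=1.15in]{geometry}
\title{Masking in Innovation-Residual Audits with an Inexact Model:\\
Detection, Attribution, and Error Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}

An audit of an autonomous analysis agent can be built from sound runs alone, by predicting each operation from its predecessor and flagging large prediction errors. If the predictive model is exact, mistakes in the same run cannot hide one another. We determine how far they can do so when the model is inexact, for contractive Lipschitz dynamics in $d$ dimensions with standard Gaussian noise and at most $j$ additive errors fixed in advance. An error too small to be seen can conceal a larger one at the next operation, or make a correct operation look wrong, and the effect compounds. Fix $j$ and a sufficient trajectory length, and allow any number of sound runs between two and a fixed power of $d$. In the worst case, the size that the largest error must reach for reliable detection has order $d^{1/2-2^{-j-1}}$. The size required to name one faulty operation, with small probability of naming a correct one, has order $d^{1/2-2^{-\tau-1}}$, where $\tau=j+\lfloor (j+1)^2/4\rfloor$. A single error is thus detectable at size $d^{1/4}$ but attributable only at size $d^{3/8}$. The lower bounds hold for every audit, and an explicit rule using two sound runs attains them. We also express the thresholds in terms of the accuracy of the fitted model, and show that tolerating a fixed false discovery rate reduces the growth of $\tau$ in $j$ from quadratic to linear.

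\end{abstract}

\section{Introduction}

A failed automated analysis may contain several mistakes. A slightly wrong cohort filter can be followed by a faulty join, and the join by a misspecified regression. Each operation acts on what the previous ones left behind, so an auditor has to separate the errors an operation commits from those it inherits.

Hassoon and Dredze (2026) showed that one-step prediction errors make this separation exactly when the predictive model is correct. A sound operation then has a null residual whatever preceded it, and a faulty operation has a residual that reflects its own fault. A model learned from sound runs is never exactly correct, however, and nothing in those runs shows how the agent behaves once an error has displaced it. This raises a question about the limits of any such audit: with an inexact model, how large an error can a given number of other errors hide?

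The answer is governed by one recursion. Suppose that the part of the dynamics missed by the model has typical norm $\epsilon$. An inherited displacement of size $D$ can raise or lower the squared norm of that part by about $\epsilon D$. A new error $b$ adds about $\|b\|^2$ to the squared residual. An error of size $\sqrt{\epsilon D}$ can therefore be cancelled, or imitated, by the consequences of an earlier error of size $D$. Starting from the noise level of a chi-square test gives the sequence
\begin{equation}\label{eq:rho}
\rho_1=d^{1/4},\qquad \rho_{p+1}=\sqrt{\epsilon\rho_p},\qquad\text{that is,}\qquad \rho_p=\epsilon\,\big(d^{1/4}/\epsilon\big)^{2^{1-p}}.
\end{equation}
We call $p$ the depth.

We prove that, with at most $j$ errors, the minimax threshold for detection has depth $j$, and the minimax threshold for attribution has depth
\[
\tau(j)=j+\big\lfloor (j+1)^2/4\big\rfloor
\]
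(Theorem 3). The model has Gaussian noise, contractive Lipschitz dynamics, and errors that do not depend on the noise. The lower bounds need a trajectory of length $T\ge\tau(j)$, an error probability $\delta\le 1/(2j+4)$, and a restriction on the calibration sample that permits any polynomial size when $\epsilon$ is at most a small multiple of $\sqrt d$. Upper and lower bounds agree up to a factor $\log^{1/4}(eT/\delta)$ and constants independent of $j$. The attribution depth is quadratic because an observed trajectory can have several explanations, each using the same $j$ errors differently and each clearing a different suspect.

Part I constructs the audit and proves its guarantees. Part II shows that no audit does better and derives the thresholds, including their dependence on the false discovery rate. All proofs are in the appendix.

\subsection{Related work}

Attribution learned from successful trajectories alone is due to Yeh et al.\ (2026). We take from Hassoon and Dredze (2026) the one-step residual, the Gaussian mean-shift model of an error, and the convention that small errors may be present without having to be found. Three of their results are close to ours. Their Theorem 1 gives exact localization under a correct model. Their Section 7 shows that one remedy for inherited errors, inflating the variance away from the training support, reduces sensitivity to later errors. Their Theorem 9 gives a lower bound for a single error, which they combine with the noise level into a proposed attribution rate. That rate has order $d^{1/4}$ as $d$ grows with the other quantities fixed. In our model $d^{1/4}$ is the rate for \emph{detecting} one error, while attributing it requires $d^{3/8}$. The loss of sensitivity to later errors also turns out to be unavoidable, and we determine its size.

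The scale $d^{1/4}$ is the classical boundary for Gaussian mean detection (Ingster and Suslina, 2003). Bai, Pasqualetti and Gupta (2017) quantify the damage that can be done while evading detection in a known linear stochastic system. In our problem the concealment comes from the unknown part of the dynamics.

The lower bound borrows three devices. The first is the use of random high-degree polynomials as Lipschitz maps that are hard to learn. They appear in Bizeul and Klartag (2025), and Liu (2026) uses a clipped Gaussian matrix applied to tensor features. Those papers concern estimation risk. The second is a gate along a random direction that stays closed on all validation data, as in the stealth attacks of Tyukin et al.\ (2021). The third is a family of small sets with empty intersection and large union, which is the extremal configuration for parent-identifying codes (Barg et al., 2001). To our knowledge the thresholds \eqref{eq:rho}, the depth $\tau(j)$, and the audit that attains them are new.

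\bigskip\begin{center}\large\textbf{Part I: An audit that accounts for masking}\end{center}\medskip

\section{Setting}

\subsection{Trajectories and calibration data}

The audited trajectory is a sequence in $\mathbb R^d$, $d\ge2$, generated by
\begin{equation}\label{eq:model}
x_0=\xi_0,\qquad x_t=g_t(x_{t-1})+r_t(x_{t-1})+b_t+\xi_t,\qquad t=1,\dots,T,
\end{equation}
where the $\xi_t$ are independent $\mathcal N(0,I_d)$ vectors. The maps $g_t$ form the fitted model and are fixed and known. The maps $r_t$ are the unknown remainder of the valid dynamics. The vector $b_t$ is the error committed by operation $t$. Write
\[
I=\{t:b_t\ne0\},\qquad \|b\|_*=\max_t\|b_t\|,\qquad D_t=\max_{s<t}\|b_s\|,\quad D_1=0.
\]
Operations in $I$ are corrupted and the others are sound. The auditor also sees $n\ge2$ independent calibration trajectories, generated by \eqref{eq:model} with the same $r$ and with $b=0$. It may use them in any way, including refitting the model.

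\subsection{Assumptions}

\textbf{(A1) Contraction.} Each $g_t$ is $L$-Lipschitz and each $r_t$ is $\ell$-Lipschitz, with $\ell>0$ and $L+\ell<1$. Put $\Lambda=1/(1-L-\ell)$.

\textbf{(A2) Accuracy on sound runs.} Along a trajectory with $b=0$,
\[
\mathbb E\big\|r_t(x_{t-1})-\mathbb E\,r_t(x_{t-1})\big\|^2\le\epsilon^2\quad\text{for all }t,
\]
where $\epsilon\ge d^{1/4}$ is a given bound.

\textbf{(A3) Fixed errors.} The vectors $b_t$ are deterministic, and $|I|\le j$ for a given $j\ge1$.

\textbf{(A4) Limited calibration.} With $N=(n+1)T^2$ and $k=\lceil5+5\log N/\log d\rceil$, we have $\epsilon\le c_*\sqrt d/k^2$ for a sufficiently small constant $c_*>0$.

Let $\Theta$ be the set of pairs $(r,b)$ satisfying (A1)--(A3). The auditor knows $L,\ell,\epsilon$ and $j$. The choice $g=0$ corresponds to dynamics that are entirely unknown. A Gaussian bridge with a uniform time grid, a fixed anchor and identity covariance is also covered, provided the Lipschitz constants of its fitted and unfitted drift corrections sum to less than one.

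Under (A1), assumption (A2) always holds with $\epsilon=\Lambda\sqrt d$ (Appendix A.1), so it is a restriction only for smaller $\epsilon$. Assumption (A4) is used only for lower bounds. When $n$ and $T$ are polynomial in $d$, the integer $k$ is bounded and (A4) allows $\epsilon$ of order $\sqrt d$.

\subsection{Detection and attribution thresholds}

Fix $\delta\in(0,1)$. The \emph{detection threshold} $\rho_{\rm det}$ is the infimum of those $\rho$ for which some test satisfies, throughout $\Theta$,
\[
\mathbb P(\text{reject})\le\delta\ \text{ if }I=\varnothing,\qquad
\mathbb P(\text{reject})\ge1-\delta\ \text{ if }\|b\|_*>\rho .
\]
An auditor is a possibly randomized rule returning a set $\hat I$ of flagged operations. The \emph{attribution threshold} $\rho_{\rm att}$ is the infimum of those $\rho$ for which some auditor satisfies, throughout $\Theta$,
\[
\mathbb P(\hat I\not\subseteq I)\le\delta,\qquad
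\mathbb P(\hat I\ne\varnothing)\ge1-\delta\ \text{ if }\|b\|_*>\rho .
\]
The auditor must avoid blaming sound operations, and must name some culprit when a large error is present. The false discovery rate is $\mathbb E[\,|\hat I\setminus I|/\max(|\hat I|,1)\,]$. For $M\in\{1,2,\dots,\infty\}$ define
\[
\tau(j,M)=j+\max_{0\le m\le M}m(j+1-m),
\]
with the maximum over integers, so that $\tau(j,\infty)=\tau(j)$.

\section{Localization}

\subsection{What a score reveals}

Let $e_t=x_t-g_t(x_{t-1})$ be the one-step residual of the audited trajectory, and let $e_t'$ and $e_t''$ be those of two calibration trajectories. The score is
\[
w_t=3\sqrt{\max(Z_t,0)},\qquad Z_t=\|e_t-e_t'\|^2-\|e_t''-e_t'\|^2 .
\]
Put $\lambda=\log(eT/\delta)$, $\nu=(\lambda d)^{1/4}$ and $\bar\epsilon=\lambda^{1/4}\epsilon$. For a constant $K>1$ define
\[
\phi(y)=\max\big\{y,\ K\nu,\ K\sqrt{\bar\epsilon y}\big\},\qquad y\ge0 .
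\]
We write $\phi^p$ for the $p$-fold iterate, with $\phi^0$ the identity.

\textbf{Lemma 1 (score inequalities).} Assume (A1)--(A3) and $\lambda\le d$. There is a constant $K=K(L,\ell)$ such that both of the following hold with probability at least $1-\delta$.

(i) If some $w_t$ exceeds $K\bar\epsilon$, then the first such operation is corrupted.

(ii) If no $w_t$ exceeds $K\bar\epsilon$, then
\begin{equation}\label{eq:ineq}
w_t\le\phi(D_t)\quad(t\notin I),\qquad\qquad \|b_t\|\le\max\{w_t,\phi(D_t)\}\quad(t\in I).
\end{equation}

The first inequality in \eqref{eq:ineq} limits how suspicious a sound operation can look. The second limits how large an error can be without appearing in its score. Both involve the unobserved quantity $D_t$, which the next step eliminates.

\subsection{Records}

Suppose that no score exceeds $K\bar\epsilon$. Set $s_0=0$ and $R_0=0$. Let $s_i$ be the first $t>s_{i-1}$ with $w_t>\phi(R_{i-1})$, and put $R_i=w_{s_i}$. Call the resulting operations $s_1<\dots<s_m$ the \emph{records}. The \emph{jump} at record $i$ is
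\[
J_i=\min\{p:\phi^p(R_{i-1})\ge R_i\}\ \ge\ 2 .
\]
It is finite because $\phi^p(0)\to K^2\bar\epsilon>R_i$.

\textbf{Lemma 2 (cost of an explanation).} If \eqref{eq:ineq} holds, then
\[
m+\sum_{i:\,s_i\notin I}(J_i-2)\ \le\ |I|,
\qquad\quad
\|b\|_*\le\phi^{\,p}(0)\ \text{ with }\ p=|I|+m+\sum_{i=1}^m(J_i-2).
\]

Every record costs at least one error. A record can be sound, but only if concealed errors built up to it, and this costs at least $J_i-2$ more. An audit can report $m+J_i-2$ beside each record as a lower bound on the number of errors needed to clear it. This report does not require knowing $j$.

\subsection{The audit}

For $M\in\{1,2,\dots,\infty\}$, the audit $\psi_M$ applies the first of the following rules whose condition is met, and otherwise flags nothing.

\begin{enumerate}
\item If some $w_t>K\bar\epsilon$, flag the first such operation.
\item If some record has $J_i-2>j-m$, flag all such records.
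\item If $M<\infty$ and $\sum_i(J_i-2)>M(j-m)$, flag one record at random, with probabilities proportional to $J_i-2$.
\end{enumerate}

\textbf{Theorem 1 (achievable thresholds).} Assume (A1)--(A3) and $\lambda\le d$.

(i) The test that rejects when $\max_tw_t>K\nu$ has level $\delta$. It has power at least $1-\delta$ whenever $\|b\|_*>K^2\lambda^{1/4}\rho_j$.

(ii) The audit $\psi_M$ has false discovery rate at most $\delta+1/M$. The audit $\psi_\infty$ satisfies $\mathbb P(\hat I\not\subseteq I)\le\delta$.

(iii) The audit $\psi_M$ flags at least one operation with probability at least $1-\delta$ whenever $\|b\|_*>K^2\lambda^{1/4}\rho_{\tau(j,M)}$.

These procedures use two calibration trajectories and make no attempt to learn $r$. Part II shows that, within the range (A4), the remaining calibration data cannot improve their depth.

\bigskip\begin{center}\large\textbf{Part II: Limits for every audit}\end{center}\medskip

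\section{Identifiability}

\subsection{Scenarios and signatures}

A \emph{scenario} consists of a set $I\subseteq\{1,\dots,T\}$ with $|I|\le j$ and signs $\pi_1,\dots,\pi_T\in\{-1,0,1\}$, subject to the condition
\begin{equation}\label{eq:adm}
\pi_t\ne0\quad\text{only if}\quad t-1\in I .
\end{equation}
Its \emph{signature} is the sequence $\omega_t=\mathbf 1\{t\in I\}+\pi_t$. The sign $\pi_t$ records whether the error at $t-1$ increases or decreases the size of the unmodelled term at $t$.

Fix $0<c_0\le\ell/50$ and put
\[
\theta_t=c_0\rho_t,\qquad a_t=\theta_t^2/d,\qquad a=\epsilon^2/(8d).
\]
Let $Q_\omega$ be the following law of the $n+1$ trajectories. They are independent, start from $\mathcal N(0,I_d)$, and have independent centered Gaussian residuals $x_t-g_t(x_{t-1})$. The residual covariance is $(1+a)I_d$ in the calibration trajectories and $(1+a+\omega_ta_t)I_d$ in the audited one.

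\textbf{Proposition 1 (only the signature is visible).} Assume (A4), with $c_*$ sufficiently small in terms of $L,\ell,c_0$. For every fitted model $g$ satisfying (A1) and every scenario, there is a prior on $\Theta$ with the following properties. Almost surely the corrupted set is $I$, and $\|b_t\|\ge\frac34\theta_t$ for $t\in I$. The resulting mixture law $P$ of the data satisfies
\[
\mathrm{TV}(P,Q_\omega)\le\frac{2}{T\sqrt d}.
\]
In addition, $\mathrm{TV}(Q_\omega,Q_{\omega'})\le c_0^2$ if $\omega_1=1$, $\omega_1'=0$, and the other coordinates agree.

In the construction, $r_t$ is a random polynomial whose values at the observed states resemble independent noise. Its amplitude is controlled by a gate aligned with $b_{t-1}$, which sound trajectories almost never open. The recursion \eqref{eq:rho} is exactly what keeps the gated map Lipschitz.

\subsection{Concealment and false incrimination}

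Taking $\pi_t=-1$ at a corrupted operation conceals its error. Taking $\pi_t=+1$ at a sound operation makes it look corrupted. The following scenarios illustrate both for $j=3$. In each row, $\pi_t$ is chosen so that the signature for $t\ge2$ is the indicator of $\{3,6\}$.

\begin{center}\begin{tabular}{lccccccc}\hline
operation & 1 & 2 & 3 & 4 & 5 & 6 & 7\\ \hline
scenario 0 & & & error & & & error & concealed\\
scenario 1 & undetectable & concealed & incriminated & & & error & \\
scenario 2 & & & error & concealed & concealed & incriminated & \\
\hline\end{tabular}\end{center}

Each row contains three errors, and every operation is sound in some row. No operation can be flagged safely, although scenario 0 contains an error of depth $7=\tau(3)$.

\textbf{Theorem 2 (lower bounds).} Let $\beta\in(0,1)$. There are $c,c_*>0$, depending only on $L,\ell,\beta$, such that the following hold under (A1)--(A4) for every fitted model $g$.

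(i) Let $T\ge j$. Every test of level $\delta$ has power at most $\delta+\beta$ at some point of $\Theta$ with $\|b\|_*\ge c\rho_j$.

(ii) Let $1\le m\le j$, put $p=j+m(j+1-m)$, and suppose $T\ge p$. Every auditor with false discovery rate at most $q$ throughout $\Theta$ satisfies
\[
\mathbb P(\hat I\ne\varnothing)\le\max(m,2)\,q+\beta
\]
at some point of $\Theta$ with $\|b\|_*\ge c\rho_p$.

\section{Minimax thresholds}

\subsection{Dependence on the number of errors}

\textbf{Theorem 3 (detection and attribution thresholds).} There are $c_*,c,C>0$, depending only on $L$ and $\ell$, with the following property. Assume (A1)--(A4), $T\ge\tau(j)$, $\delta\le1/(2j+4)$ and $\lambda\le d$. Then
\[
c\,\rho_j\le\rho_{\rm det}\le C\lambda^{1/4}\rho_j,
\qquad\qquad
c\,\rho_{\tau(j)}\le\rho_{\rm att}\le C\lambda^{1/4}\rho_{\tau(j)} .
\]

At $\epsilon=d^{1/4}$ all the $\rho_p$ equal $d^{1/4}$, so a model error of that size causes no masking beyond the stated factors. When $\epsilon\ge2d^{1/4}$, we have $\rho_p\ge\epsilon/2$ as soon as $p\ge1+\log_2\log_2(\epsilon/d^{1/4})$. Because the constants do not depend on $j$, this many errors suffice to hide an error of order $\epsilon$ from every test. About twice the square root of that number suffice to prevent attribution.

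\textbf{Corollary 1 (no accuracy assumption).} Fix $L,\ell,j$, a length $T\ge\tau(j)$, a level $\delta\le1/(2j+4)$, and $A>0$. Define the thresholds over all $(r,b)$ satisfying (A1) and (A3). As $d\to\infty$, uniformly over $2\le n\le d^A$,
\[
\rho_{\rm det}\asymp d^{\,1/2-2^{-j-1}},\qquad\qquad \rho_{\rm att}\asymp d^{\,1/2-2^{-\tau(j)-1}} .
\]
If instead $\log n=d^{o(1)}$, the same formulas hold up to factors $d^{o(1)}$.

\begin{center}\begin{tabular}{rrrr}\hline
$j$ & detection exponent & $\tau(j)$ & attribution exponent\\ \hline
1 & $1/4$ & 2 & $3/8$\\
2 & $3/8$ & 4 & $15/32$\\
3 & $7/16$ & 7 & $127/256$\\
4 & $15/32$ & 10 & $1023/2048$\\
\hline\end{tabular}\end{center}

If the dynamics were known, a chi-square test at each operation would give exponent $1/4$ for both tasks and every $j$. The first row shows that unknown dynamics separate the tasks even for one error. An error of size $d^{1/4}$ at one operation and an error of size $d^{3/8}$ at the next can produce nearly the same data.

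\subsection{Dependence on the false discovery rate}

\textbf{Corollary 2 (error control changes the depth).} Assume (A1)--(A3), and let $2\le M<\infty$.

(i) If $q>1/M$, $\delta\le q-1/M$ and $\lambda\le d$, then $\psi_M$ has false discovery rate at most $q$. It flags an operation with probability at least $1-\delta$ whenever $\|b\|_*>K^2\lambda^{1/4}\rho_{\tau(j,M)}$.

(ii) Suppose $q<1/M$, $T\ge\tau(j,M)$, and (A4) holds. Every auditor with false discovery rate at most $q$ flags an operation with probability at most $(1+Mq)/2<1$ at some point with $\|b\|_*\ge c\rho_{\tau(j,M)}$. Here $c$ and $c_*$ depend on $L$, $\ell$ and $1-Mq$.

For $1/(M+1)<q<1/M$, the depth needed for power close to one therefore lies between $\tau(j,M)$ and $\tau(j,M+1)$. Since $\tau(j,M)=(M+1)j-M(M-1)$ for $j\ge2M-1$, it grows linearly in $j$ at a fixed level $q$. The false discovery level thus affects the exponent of $d$ as well as the constant.

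\section{Limitations}

First, the upper bounds use Gaussian noise, contraction, and errors that do not depend on the realized state. They do not cover the general predictable corruptions of Hassoon and Dredze (2026). A flagged operation need not be the earliest or the largest error.

Second, the lower bounds are worst-case statements. They use a remainder $r_t$ that varies with $t$ and is sensitive to the directions in which the errors occur. Faults injected in directions independent of the dynamics may be easier to attribute.

Third, the results concern large $d$, and the constants have not been optimized. We have not closed the factor $\lambda^{1/4}$ in Theorem 3 or the gap between consecutive values of $M$ in Corollary 2, and we prove no lower bound outside the range (A4).

\appendix

\section{Proofs}

Constants $c,C$ may change between occurrences. They depend only on $L$ and $\ell$, and in Appendices A.4 and A.5 also on $c_0$. We use three standard facts.

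(F1) If $\xi$ is a standard Gaussian vector and $f$ is real and $A$-Lipschitz, then $\mathbb P(|f(\xi)-\mathbb Ef(\xi)|>As)\le2e^{-s^2/2}$. If $f$ is $A$-Lipschitz with values in $\mathbb R^d$, the Gaussian Poincar\'e inequality applied to its coordinates gives $\mathbb E\|f(\xi)-\mathbb Ef(\xi)\|^2\le A^2d$. See Boucheron, Lugosi and Massart (2013).

(F2) If $v$ is uniform on the unit sphere of $\mathbb R^d$, then $\mathbb P(|\langle y,v\rangle|>s)\le2\exp(-ds^2/(2\|y\|^2))$ (Ball, 1997).

(F3) If $\Sigma_0$ has all eigenvalues at least one and $\|\Sigma_1-\Sigma_0\|_F\le1/2$, then
\[
\mathrm{TV}\big(\mathcal N(0,\Sigma_1),\mathcal N(0,\Sigma_0)\big)\le\|\Sigma_1-\Sigma_0\|_F .
\]
Indeed, the Kullback--Leibler divergence is $\frac12\sum_i(y_i-\log(1+y_i))\le\frac12\sum_iy_i^2$, where the $y_i$ are the eigenvalues of $\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$, and Pinsker's inequality applies.

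\subsection{Lemma 1}

\emph{Decomposition.} Let $x^\circ$ be the trajectory with $b=0$ driven by the same noise as $x$. Define
\[
\bar r_t=\mathbb E\,r_t(x^\circ_{t-1}),\qquad v_t=r_t(x^\circ_{t-1})-\bar r_t,\qquad \eta_t=\xi_t+v_t,
\]
\[
h_t=r_t(x_{t-1})-r_t(x^\circ_{t-1}),\qquad u_t=h_t+b_t .
\]
Then $e_t=\bar r_t+\eta_t+u_t$. The calibration residuals are $\bar r_t+\eta_t'$ and $\bar r_t+\eta_t''$, where $\eta',\eta''$ are independent copies of $\eta$. With $Y_t=\eta_t-\eta_t'$,
\begin{equation}\label{eq:Z}
Z_t=\|u_t\|^2+2\langle Y_t,u_t\rangle+\big(\|Y_t\|^2-\|\eta_t''-\eta_t'\|^2\big).
\end{equation}
The distance $\|x_t-x_t^\circ\|$ is at most $(L+\ell)\|x_{t-1}-x_{t-1}^\circ\|+\|b_t\|$, and also at most $L\|x_{t-1}-x_{t-1}^\circ\|+\|u_t\|$. Hence, with $\kappa=\ell/(1-L)<1$,
\begin{equation}\label{eq:h}
\|h_t\|\le\Lambda D_t,\qquad \|h_t\|\le\kappa\max_{s<t}\|u_s\| .
\end{equation}

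\emph{Concentration.} By contraction, $x_t^\circ$ and $v_t$ are $\Lambda$-Lipschitz functions of the noise. Thus (F1) gives $\mathbb E\|v_t\|^2\le\Lambda^2d$, which proves the remark on (A2) in Section 2.2. The vectors $\eta_t$ and $Y_t$ are centered, are $C$-Lipschitz in the noise, and have expected norm at most $C\sqrt d$. Also $\sqrt\lambda\le\nu\le\bar\epsilon$. By (F1) and a union bound, with probability at least $1-\delta$ the following hold for all $t$:
\[
\big|\|Y_t\|^2-\|\eta_t''-\eta_t'\|^2\big|\le C\nu^2,\qquad
|\langle Y_t,b_t\rangle|\le C\nu\|b_t\|,\qquad
\|v_t\|\le C\bar\epsilon,
\]
\[
|\langle\xi_t-\eta_t',h_t\rangle|\le C\nu\|h_t\|,\qquad
|\langle\xi_t-\eta_t',u_t\rangle|\le C\nu\|u_t\| .
\]
For the first bound, both norms lie within $C\sqrt\lambda$ of a common mean of size at most $C\sqrt d$, and $\lambda\le d$. The second uses that $b_t$ is deterministic. The third uses (A2). For the last two, condition on $\xi_0,\dots,\xi_{t-1}$, which determine $h_t$ and $u_t$ and are independent of $\xi_t-\eta_t'$.

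We work on this event. Since $Y_t=(\xi_t-\eta_t')+v_t$, equation \eqref{eq:Z} gives
\begin{align}
\big|Z_t-\|u_t\|^2\big|&\le C_1\big(\nu^2+\nu\|b_t\|+\bar\epsilon\|h_t\|\big),\label{eq:fine}\\
\big|Z_t-\|u_t\|^2\big|&\le C_1\big(\bar\epsilon^2+\bar\epsilon\|u_t\|\big).\label{eq:coarse}
\end{align}
Treating $\|u_t\|\ge\bar\epsilon$ and $\|u_t\|<\bar\epsilon$ separately in \eqref{eq:coarse} yields
\begin{equation}\label{eq:w}
\big|w_t/3-\|u_t\|\big|\le C_2\bar\epsilon .
\end{equation}
Take $K>1$ with $K\ge6C_2/(1-\kappa)$.

\emph{Part (i).} Suppose that $w_s\le K\bar\epsilon$ for all $s<t$ and that $t$ is sound. Then $u_t=h_t$, so \eqref{eq:h} and \eqref{eq:w} give
\[
w_t/3\le\kappa(K/3+C_2)\bar\epsilon+C_2\bar\epsilon\le K\bar\epsilon/3 .
\]
A sound operation therefore cannot be the first to exceed $K\bar\epsilon$.

\emph{Part (ii).} If all scores are at most $K\bar\epsilon$, then \eqref{eq:w} and \eqref{eq:h} give $\|h_t\|\le K\bar\epsilon$, and hence $\|h_t\|^2\le K\Lambda\bar\epsilon D_t$. Put $S_t=\max(\nu^2,\bar\epsilon D_t)$. For a sound operation, \eqref{eq:fine} gives $Z_t\le C_3KS_t$. For a corrupted operation, insert
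\[
\|u_t\|^2\ge\tfrac12\|b_t\|^2-\|h_t\|^2,\qquad C_1\nu\|b_t\|\le\tfrac14\|b_t\|^2+C_1^2\nu^2
\]
into \eqref{eq:fine} to obtain $\|b_t\|^2\le4\max(Z_t,0)+C_3KS_t$. The constant $C_3$ does not depend on $K$, so we may also require $K\ge9C_3$. Then $w_t^2\le K^2S_t$ in the first case, and $\|b_t\|^2\le\max(w_t^2,K^2S_t)$ in the second. Since $K^2S_t\le\phi(D_t)^2$, this is \eqref{eq:ineq}. $\square$

\subsection{Lemma 2}

The map $\phi$ is nondecreasing and satisfies $\phi(y)\ge y$. Define a counter with $H_0=0$. It increases by one at each corrupted operation that is not a record, decreases by $J_i-1$ at each sound record $s_i$, and is otherwise unchanged. We prove by induction that
\[
H_t\ge0\qquad\text{and}\qquad D_{t+1}\le\phi^{H_t}(R),
\]
where $R$ is the value of the last record at or before $t$, or $0$ if there is none. Write $H=H_{t-1}$ and consider four cases.

If $t$ is sound and not a record, nothing changes.

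If $t$ is corrupted and not a record, then $w_t\le\phi(R)$. By \eqref{eq:ineq}, $D_{t+1}\le\max\{w_t,\phi(D_t)\}\le\phi^{H+1}(R)$.

If $t=s_i$ is corrupted, then $D_{t+1}\le\max\{R_i,\phi^{H+1}(R_{i-1})\}\le\phi^H(R_i)$, because $\phi(R_{i-1})<R_i$.

If $t=s_i$ is sound, then $R_i\le\phi(D_t)\le\phi^{H+1}(R_{i-1})$, so $H\ge J_i-1$. Minimality of $J_i$ gives $\phi^{J_i-1}(R_{i-1})<R_i$. Hence $D_{t+1}=D_t\le\phi^{H-(J_i-1)}(R_i)$.

This completes the induction. The number of corrupted operations that are not records is $H_T+\sum_{i:s_i\notin I}(J_i-1)$. Adding the corrupted records gives
\[
|I|=H_T+m+\sum_{i:\,s_i\notin I}(J_i-2).
\]
This proves the first assertion and shows that $H_T\le|I|-m$. Finally, $R_m\le\phi^{J_1+\dots+J_m}(0)$ and $\|b\|_*=D_{T+1}\le\phi^{|I|-m}(R_m)$, which gives the second. $\square$

\subsection{Theorem 1}

We have $\phi(0)=K\nu=K\lambda^{1/4}\rho_1$. Since $(\rho_p)$ is nondecreasing, $\phi(K^2\lambda^{1/4}\rho_p)=K^2\lambda^{1/4}\rho_{p+1}$. Therefore
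\begin{equation}\label{eq:iter}
\phi^p(0)\le K^2\lambda^{1/4}\rho_p,\qquad p\ge1 .
\end{equation}
We work on the event of Lemma 1.

(i) If $I=\varnothing$, then no score exceeds $K\bar\epsilon$, and \eqref{eq:ineq} gives $w_t\le\phi(0)=K\nu$ for all $t$. For general $I$, if the test does not reject, then no score exceeds $K\bar\epsilon$ and there are no records. Lemma 2 gives $\|b\|_*\le\phi^j(0)$, and \eqref{eq:iter} applies.

(ii) Rule 1 flags a corrupted operation by Lemma 1(i). If rule 1 does not apply, Lemma 2 gives
\[
\sum_{i:\,s_i\notin I}(J_i-2)\le j-m .
\]
Rule 2 therefore flags only corrupted operations. Rule 3 selects a sound record with probability at most $(j-m)/\sum_i(J_i-2)<1/M$. The complement of the event adds at most $\delta$.

(iii) If nothing is flagged, then $m\le j$ and $\sum_i(J_i-2)\le\min(m,M)(j-m)$. The exponent in Lemma 2 is then at most
\[
j+m+\min(m,M)(j-m).
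\]
For $m\le M$ this equals $j+m(j+1-m)$. For $m>M\ge1$ it is at most its value at $m=M$. In both cases it is at most $\tau(j,M)$, and \eqref{eq:iter} completes the proof. $\square$

\subsection{Proposition 1}

Since $\epsilon\ge d^{1/4}$ and $k\ge5$, assumption (A4) implies
\begin{equation}\label{eq:range}
d\ge(25/c_*)^4,\qquad \log N\le d^{1/8}\log d .
\end{equation}
We may thus take $d$ as large as needed by decreasing $c_*$. We also have $a_t\le a\le1/3$, so all residual variances under $Q_\omega$ lie in $[1,2]$.

\emph{Construction.} Let $\mu_t$ be the mean of a calibration state at time $t$ under $Q_\omega$. It does not depend on $\omega$. Define
\[
U_t(x)=\frac{x-\mu_t}{\max\{\|x-\mu_t\|,\sqrt d/2\}} .
\]
This is the projection of $2(x-\mu_t)/\sqrt d$ onto the unit ball, so it is $2/\sqrt d$-Lipschitz.

For $t=1,\dots,T$, draw independently a vector $B_t\sim\mathcal N(0,a_tI_d)$ and a $d\times d^k$ matrix $W_t$ with independent standard Gaussian entries. Let $\Pi$ be the projection onto the centered ball of radius $2\sqrt d$. Set $\chi_1=0$ and define
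\begin{align*}
F_t(x)&=W_t\,U_{t-1}(x)^{\otimes k},\\
\chi_t(x)&=\min\Big\{1,\ \Big(\frac{4\langle x-\mu_{t-1},B_{t-1}\rangle}{\theta_{t-1}\|B_{t-1}\|}-1\Big)_+\Big\}\qquad(t\ge2),\\
\gamma_t(x)&=\sqrt a+\big(\sqrt{a+\pi_ta_t}-\sqrt a\big)\chi_t(x).
\end{align*}
The parameters are
\[
r_t(x)=\gamma_t(x)\,\Pi F_t(x),\qquad b_t=B_t\mathbf 1\{t\in I\}.
\]
They are drawn before any trajectory is generated, and are then held fixed.

\emph{Membership in $\Theta$.} Since $0\le\gamma_t\le\sqrt{2a}$, we have $\|r_t(x)\|\le2\sqrt{2ad}=\epsilon$ for every $x$. This gives (A2). Next,
\[
\mathrm{Lip}(r_t)\le2\sqrt d\,\mathrm{Lip}(\gamma_t)+\sqrt{2a}\,\mathrm{Lip}(F_t).
\]
The first term is zero for $t=1$. For $t\ge2$, use $|\sqrt{a\pm a_t}-\sqrt a|\le a_t/\sqrt a$ and the recursion $\theta_t^2=c_0\epsilon\theta_{t-1}$ to obtain
\[
2\sqrt d\,\mathrm{Lip}(\gamma_t)\le2\sqrt d\cdot\frac{a_t}{\sqrt a}\cdot\frac4{\theta_{t-1}}=8\sqrt8\,c_0\le\ell/2 .
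\]

For the second term, let $\|W_t\|_{\rm inj}$ be the supremum of $\langle y_0,W_t(y_1\otimes\dots\otimes y_k)\rangle$ over unit vectors $y_0,\dots,y_k$. The unit sphere has a $1/(2k+2)$-net with at most $(4k+5)^d$ points. By multilinearity, restricting all the $y_i$ to this net reduces the supremum by at most a factor two. Each value on the net is standard Gaussian, so a union bound gives $\|W_t\|_{\rm inj}\le Ck\sqrt d$ with probability at least $1-e^{-d}$. Telescoping the tensor product gives $\mathrm{Lip}(F_t)\le2k\|W_t\|_{\rm inj}/\sqrt d$. On this event,
\[
\sqrt{2a}\,\mathrm{Lip}(F_t)\le C\epsilon k^2/\sqrt d\le Cc_*\le\ell/2 .
\]
By (F1), $\frac34\theta_t\le\|B_t\|\le2\theta_t$ except with probability $Ce^{-cd}$.

The prior in the proposition is the law of $(r,b)$ conditioned on these events for all $t$. The conditioning changes the mixture law by at most $CTe^{-cd}$ in total variation. It remains to analyze the unconditioned mixture.

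\emph{An intermediate law.} Write $x^{(0)}$ for the audited trajectory and $x^{(1)},\dots,x^{(n)}$ for the calibration trajectories. Let $P'$ be the joint law of $B=(B_t)$ and the data under the unconditioned prior. Define $Q'$ by drawing $B$ in the same way, drawing the calibration data as under $Q_\omega$, and setting
\[
x_0^{(0)}=\zeta_0,\qquad x_t^{(0)}=g_t(x_{t-1}^{(0)})+b_t+\sqrt{1+a+\pi_ta_t}\;\zeta_t,
\]
with fresh independent standard Gaussian vectors $\zeta_t$. Under $Q'$, each $B_t$ enters only the residual at time $t$. Integrating out $B$ shows that the data have law $Q_\omega$.

For $0\le t<T$, let $E_t$ be the event that all of the following hold:

(a) $\sqrt d/2\le\|x_t^{(i)}-\mu_t\|\le C\sqrt d$ for every $i$;

(b) $|\langle x_t^{(i)}-\mu_t,\,x_t^{(i')}-\mu_t\rangle|\le d^{4/5}/4$ for all $i\ne i'$;

(c) if $t\in I$, then $\chi_{t+1}(x_t^{(0)})=1$ and $\chi_{t+1}(x_t^{(i)})=0$ for every $i\ge1$.

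We claim that
\begin{equation}\label{eq:E}
Q'(E_t^c)\le C(n+1)^2e^{-c\sqrt d}.
\end{equation}

For (a), each state under $Q_\omega$ is a $C$-Lipschitz function of a standard Gaussian vector. By contraction, its expected distance from the noiseless orbit of $g$ started at $0$ is at most $C\sqrt d$. The same bound therefore holds for the distance of $\mu_t$ from that orbit, and (F1) gives the upper bound except with probability $Ce^{-cd}$ per trajectory. Given its past, a state is isotropic Gaussian with variance at least one. Shifting the center of such a Gaussian can only decrease the probability of a centered ball. The lower bound thus fails with probability at most $\mathbb P(\|\zeta_0\|<\sqrt d/2)\le Ce^{-cd}$.

For (b), we may assume $i'\ge1$, so that $x_t^{(i')}$ has mean $\mu_t$. Condition on $x_t^{(i)}$ satisfying (a). The inner product is then centered and $C\sqrt d$-Lipschitz in the noise of trajectory $i'$. By (F1) it exceeds the stated bound with probability at most $2e^{-cd^{3/5}}$.

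For (c), the direction $v=B_t/\|B_t\|$ is uniform on the sphere. Under $Q'$ it is independent of the vectors
\[
y^{(0)}=x_t^{(0)}-B_t-\mu_t,\qquad y^{(i)}=x_t^{(i)}-\mu_t\quad(i\ge1).
\]
Each has norm at most $C\sqrt d$ except with probability $Ce^{-cd}$. Since $\theta_t\ge c_0d^{1/4}$, fact (F2) gives $|\langle y^{(i)},v\rangle|\le\theta_t/4$ except with probability $Ce^{-c\sqrt d}$. When these bounds hold, the gate is zero on all calibration states. If also $\|B_t\|\ge\frac34\theta_t$, then $\langle x_t^{(0)}-\mu_t,v\rangle\ge\theta_t/2$, and the gate is one on the audited state. A union bound proves \eqref{eq:E}.

\emph{Comparison of transitions.} Fix $B$ and a history of all the trajectories up to time $t-1$ for which $E_{t-1}$ holds. Under $P'$, the matrix $W_t$ is independent of this history. By \eqref{eq:adm} and (c), the amplitudes $\Gamma_i=\gamma_t(x_{t-1}^{(i)})$ satisfy
\[
\Gamma_0^2=a+\pi_ta_t,\qquad \Gamma_i^2=a\quad(i\ge1).
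\]
Subtract $g_t(x_{t-1}^{(i)})+b_t\mathbf 1\{i=0\}$ from each next state. Under $P'$, what remains is
\[
\Gamma_i\,\Pi F_t(x_{t-1}^{(i)})+\xi_t^{(i)},\qquad i=0,\dots,n .
\]
By (a), the vectors $U_{t-1}(x_{t-1}^{(i)})$ have unit norm, so each $F_t(x_{t-1}^{(i)})$ is standard Gaussian. Removing $\Pi$ therefore changes the joint law by at most $2(n+1)e^{-d/2}$ in total variation. Without $\Pi$, the law is centered Gaussian with covariance $(I_{n+1}+\Gamma G\Gamma)\otimes I_d$, where $\Gamma=\mathrm{diag}(\Gamma_i)$ and
\[
G_{ii'}=\big\langle U_{t-1}(x_{t-1}^{(i)}),\,U_{t-1}(x_{t-1}^{(i')})\big\rangle^k .
\]
Under $Q'$ the corresponding law is centered Gaussian with covariance $(I_{n+1}+\Gamma^2)\otimes I_d$.

We have $G_{ii}=1$. By (a), (b) and the choice of $k$, the other entries satisfy $|G_{ii'}|\le d^{-k/5}\le1/(dN)$. Since $\Gamma_i\le1$, the two covariances differ in Frobenius norm by at most
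\[
\sqrt d\,(n+1)/(dN)=1/(T^2\sqrt d).
\]
By (F3), this also bounds the total variation distance between the two Gaussian laws.

The laws $P'$ and $Q'$ agree on $B$ and the initial states. Couple their transitions maximally, one time step after another, for as long as the histories agree. The probability of a first disagreement at time $t$ is at most the $Q'$-expectation of the total variation distance between the transitions at $t$. Hence
\[
\mathrm{TV}(P',Q')\le T\Big[C(n+1)^2e^{-c\sqrt d}+2(n+1)e^{-d/2}+\frac1{T^2\sqrt d}\Big].
\]
By \eqref{eq:range}, the exponential terms here and the conditioning error $CTe^{-cd}$ total at most $1/(T\sqrt d)$ when $c_*$ is small. Passing to the data marginals proves the first assertion.

For the last assertion, $Q_\omega$ and $Q_{\omega'}$ differ only in the first audited residual. Its two covariances differ by $a_1I_d$, whose Frobenius norm is $a_1\sqrt d=c_0^2$. Apply (F3). $\square$

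\subsection{Theorem 2}

Take $c_0=\min\{\ell/50,\sqrt{\beta/2}\}$. Choose $c_*$ small enough that Proposition 1 applies and $4/\sqrt d\le\beta/2$. We prove both parts with $c=3c_0/4$.

(i) Compare the scenario $I=\varnothing$, $\pi=0$ with the scenario $I=\{1,\dots,j\}$ in which $\pi_t=-1$ for $2\le t\le j$ and $\pi_t=0$ otherwise. Both satisfy \eqref{eq:adm}. Their signatures are $0$ and $(1,0,\dots,0)$. By Proposition 1 the two mixture laws are within $c_0^2+4/(T\sqrt d)\le\beta$ in total variation. A test of level $\delta$ thus has average power at most $\delta+\beta$ under the second prior. Under that prior, $\|b_j\|\ge c\rho_j$ almost surely.

(ii) Put $J=j-m+2\ge2$ and $V=\{J,2J,\dots,mJ\}$. Note that $p=mJ+J-2$. Define
\begin{align*}
I_0&=V\cup\{t:mJ<t\le p\},\\
I_i&=\big(V\setminus\{iJ\}\big)\cup\{t:(i-1)J<t<iJ\},\qquad i=1,\dots,m .
\end{align*}
Each set has $m+J-2=j$ elements, and $p\in I_0$. In scenario $i$, take $\pi_1=0$ and
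\[
\pi_t=\mathbf 1\{t\in V\}-\mathbf 1\{t\in I_i\},\qquad t\ge2 .
\]
For $i=0$, a nonzero sign requires $mJ<t\le p$. For $i\ge1$, it requires $t\ge2$ and $(i-1)J<t\le iJ$. In both cases $t-1\in I_i$, so \eqref{eq:adm} holds.

Every signature equals the indicator of $V$, except that scenario 1 has $\omega_1=1$. Let $Q$ be the law $Q_\omega$ for the indicator of $V$, and let $P_i$ be the mixture law of scenario $i$. Proposition 1 gives
\[
\mathrm{TV}(P_i,Q)\le\frac2{T\sqrt d}+c_0^2\,\mathbf 1\{i=1\}.
\]

Let $\mathcal J=\{1,\dots,m\}$ if $m\ge2$, and $\mathcal J=\{0,1\}$ if $m=1$. Then $\bigcap_{i\in\mathcal J}I_i=\varnothing$. For $m\ge2$, this is because $iJ\notin I_i$ and an operation outside $V$ lies in at most one of $I_1,\dots,I_m$. For $m=1$ the two sets are disjoint. Consequently, for every set $\hat I$,
\[
\mathbf 1\{\hat I\ne\varnothing\}\le\sum_{i\in\mathcal J}\frac{|\hat I\setminus I_i|}{\max(|\hat I|,1)} .
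\]
The summand indexed by $i$ lies in $[0,1]$ and has expectation at most $q$ under $P_i$. Take expectations under $Q$, transfer each summand to $P_i$, and transfer the left side to $P_0$. This gives
\[
P_0(\hat I\ne\varnothing)\le|\mathcal J|\,q+c_0^2+\frac{2(|\mathcal J|+1)}{T\sqrt d}\le\max(m,2)\,q+\beta,
\]
because $|\mathcal J|+1\le2T$. The prior of scenario 0 has $\|b_p\|\ge c\rho_p$ almost surely, so some point of $\Theta$ satisfies both bounds. $\square$

\subsection{Theorem 3 and Corollaries 1 and 2}

\emph{Theorem 3.} The upper bounds are Theorem 1 with $M=\infty$. For the lower bounds, apply Theorem 2 with $\beta=1/4$. Part (i) gives power at most $\delta+1/4<1-\delta$. In part (ii), take $m=\lceil j/2\rceil$, for which $p=\tau(j)$. An auditor with $\mathbb P(\hat I\not\subseteq I)\le\delta$ has false discovery rate at most $\delta$. At some point with $\|b\|_*\ge c\rho_{\tau(j)}$, it therefore flags an operation with probability at most $(j+1)\delta+1/4$. This is less than $1-\delta$, because $(j+2)\delta\le1/2$. $\square$

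\emph{Corollary 1.} Assumption (A2) holds automatically with $\epsilon=\Lambda\sqrt d$, so Theorem 1 applies with that value. For the lower bounds, restrict to the subclass with $\epsilon=c_*\sqrt d/k^2$. If $n\le d^A$ then $k$ is bounded, and if $\log n=d^{o(1)}$ then $k=d^{o(1)}$. In either case $\epsilon\ge d^{1/4}$ for large $d$, and Theorem 3 applies. Substituting $\epsilon\asymp\sqrt d$ into \eqref{eq:rho} gives $\rho_p\asymp d^{1/2-2^{-p-1}}$. Substituting $\epsilon=d^{1/2-o(1)}$ gives the same expression up to a factor $d^{o(1)}$. $\square$

\emph{Corollary 2.} Part (i) is Theorem 1. For part (ii), the maximum defining $\tau(j,M)$ is attained at some $m$ with $1\le m\le\min(M,j)$. Apply Theorem 2(ii) with this $m$ and $\beta=(1-Mq)/2$, and use $\max(m,2)\le M$. $\square$

\section*{References}

Bai, C.-Z., Pasqualetti, F., and Gupta, V. (2017). Data-injection attacks in stochastic control systems: detectability and performance tradeoffs. \emph{Automatica}, 82:251--260.

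Ball, K. (1997). An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, pp.\ 1--58. Cambridge University Press, Cambridge.

Barg, A., Cohen, G., Encheva, S., Kabatiansky, G., and Z\'emor, G. (2001). A hypergraph approach to the identifying parent property: the case of multiple parents. \emph{SIAM Journal on Discrete Mathematics}, 14(3):423--431.

Bizeul, P. and Klartag, B. (2025). Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.

Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, Oxford.

Hassoon, A. and Dredze, M. (2026). Innovation-residual auditing of autonomous analysis agents: localization, detection limits, error control, and identifiability. arXiv preprint, August 2026.

Ingster, Y. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, New York.

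Liu, Y. (2026). Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555.

Tyukin, I. Y., Higham, D. J., Bastounis, A., Woldegeorgis, E., and Gorban, A. N. (2021). The feasibility and inevitability of stealth attacks. arXiv:2106.13997.

Yeh, S., Zhu, Y., Deep, S., and Li, S. (2026). Tracing agentic failure from the flow of success. arXiv:2607.12747.

\end{document}
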